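# On Completing Fuzzy Equivalence Relations to Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about similarity usually concerns only some pairs of objects, which form a graph. If the prescribed degrees are consistent with transitivity with respect to a triangular norm $T$, is there a kernel that takes exactly these values? We show that the answer is governed by the order $h$ of the largest complete minor of the graph and by a defect $\delta(T)$, which measures how far $T$ falls below the minimum. For such a kernel to exist in all cases, a defect of order at most $1/h$ is necessary and, up to a factor $(\ln h)^{1/4}\ln\ln h$, sufficient. The number of objects plays no role, and $T$ need not be continuous. Hence a class of graphs admits such a guarantee for some t-norm other than the minimum if and only if it excludes a minor. The same classes are characterized by the property that a fixed power of every metric can be realized on the edges in Euclidean space without distortion.

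**Keywords:** kernel, triangular norm, $T$-transitivity, matrix completion, graph minor

## 1. Motivation

A similarity measure can serve as an inner product only if it is positive-semidefinite. This condition is hard to respect when degrees of similarity are specified by hand. Transitivity with respect to a t-norm $T$ is much easier to handle, since it only says that a chain of similar objects has similar ends.

Moser (2006a,b) related the two conditions. Kernels with values in $[0,1]$ and unit diagonal are transitive with respect to a certain t-norm $T_{\cos}$, and the converse fails on four points. On the other hand, all fuzzy equivalence relations with respect to the minimum are kernels. Moser (2006b) proposed to use such relations for building prior knowledge into kernels.

Prior knowledge, however, rarely covers all pairs. We therefore ask: *for which patterns of prescribed pairs, and for which t-norms, does $T$-transitivity guarantee a kernel with the prescribed values?* Regard the pattern as a graph, let $h\ge4$ be the order of its largest complete minor, and put

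$$\delta(T)=\sup_{0\le a\le b<1}\frac{a-T(a,b)}{1-b}. \tag{1}$$

We prove that, with an absolute constant $c>0$,

$$\delta(T)\le\frac{c}{h(\ln h)^{1/4}\ln\ln h}\quad\Longrightarrow\quad\text{a kernel always exists}\quad\Longrightarrow\quad\delta(T)\le\frac1{\lfloor h/4\rfloor}.$$

The closest earlier results come from matrix completion and distance geometry. In our terms, Laurent (1997), extending Barrett et al. (1993), showed that $T_{\cos}$ suffices for graphs without a $K_4$ minor. The description of the cut polytope by Barahona and Mahjoub (1986), see also Seymour (1981), shows that the Łukasiewicz t-norm suffices for graphs without a $K_5$ minor. Neither statement holds for any further graph.

Deza and Maehara (1990) proved that $d^\alpha$ is Euclidean for every metric $d$ on $n$ points if $\alpha\le0.72/n$. By gluing along cliques, as in Grone et al. (1984), such results extend to graphs of bounded treewidth. This still leaves out, for instance, the graphs that can be drawn on a torus. For an arbitrary excluded minor, random partitions give embeddings of powers of shortest-path metrics with bounded distortion; see Rao (1999) and Lee et al. (2005). Those embeddings control all pairs, but only approximately. To our knowledge, exact realization on the edges was not known.

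Section 2 collects the tools. Section 3 proves the necessary condition and settles the cases $h\le4$. Section 4 contains the main construction and its consequences. Two proofs are deferred to the appendix.

## 2. Prerequisites

Throughout, $\mathcal X$ is a finite non-empty set and $G=(\mathcal X,A)$ is a simple graph with edge set $A$. For a symmetric function $f$ and an edge $e=xy$, we write $f(e)=f(x,y)$.

### 2.1 Kernels and Completions

**Definition 1** *A* normalized kernel *is a symmetric positive-semidefinite function $k:\mathcal X^2\to\mathbb R$ with $k(x,x)=1$ for all $x$. A* partition kernel *is a convex combination of indicator functions of Boolean equivalence relations. A* completion *of $s:A\to[0,1]$ is a normalized kernel $k$ with $k(e)=s(e)$ for all $e\in A$.*

A partition kernel gives the probability that two points lie in the same part of a random partition, as in locality-sensitive hashing (Charikar, 2002). It is a normalized kernel with values in $[0,1]$. The normalized kernels and the partition kernels each form a compact convex set. Both properties are preserved under the pull-back $k(\pi(x),\pi(y))$ along any map $\pi$.

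### 2.2 Triangular Norms and Their Defect

A *t-norm* is a commutative, associative and monotone operation $T$ on $[0,1]$ with neutral element $1$; see Klement et al. (2000). A *$T$-equivalence* is a symmetric function $E:\mathcal X^2\to[0,1]$ with unit diagonal such that $T(E(x,y),E(y,z))\le E(x,z)$ for all $x,y,z$.

Values $s:A\to[0,1]$ are the restriction of a $T$-equivalence exactly when

$$T(s(e_1),\dots,s(e_n))\le s(xy)$$

for every edge $xy$ and every path $e_1,\dots,e_n$ from $x$ to $y$. Indeed, maximizing the left-hand side over paths then defines an extension. The next definition thus asks that all logically consistent data come from a kernel.

**Definition 2** *A t-norm $T$* completes *$G$ if the restriction to $A$ of every $T$-equivalence on $\mathcal X$ has a completion. It* completes $G$ by partitions *if the completion can always be chosen to be a partition kernel.*

**Definition 3** *The* defect *of $T$ is the number $\delta(T)\in[0,\infty]$ given by (1).*

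| t-norm | formula | defect |
|---|---|---|
| $T_{\cos}$ | $\max(ab-\sqrt{1-a^2}\sqrt{1-b^2},0)$ | $\infty$ |
| $T_L$ | $\max(a+b-1,0)$ | $1$ |
| $T_P$ | $ab$ | $1$ |
| $T^Y_\lambda$ (Yager), $1\le\lambda<\infty$ | $\max\big(1-((1-a)^\lambda+(1-b)^\lambda)^{1/\lambda},0\big)$ | $2^{1/\lambda}-1$ |
| $T_M$ | $\min(a,b)$ | $0$ |

Table 1: Defects of some t-norms

Only $T_M$ has defect $0$, and $\delta(T)\le1$ is equivalent to $T\ge T_L$. If $E$ is a $T$-equivalence and $\delta(T)\le\varepsilon$, then $D=1-E$ satisfies

$$D(x,z)\le\max\{D(x,y),D(y,z)\}+\varepsilon\min\{D(x,y),D(y,z)\}. \tag{2}$$

To pass from (2) to a metric, we use the chain inequality of Frink (1937).

**Lemma 4** *Let $\rho:\mathcal X^2\to[0,\infty)$ be symmetric, vanish exactly on the diagonal, and satisfy $\rho(x,z)\le2\max\{\rho(x,y),\rho(y,z)\}$. Then $\rho(x_0,x_n)\le4\sum_{i=1}^n\rho(x_{i-1},x_i)$ for all $x_0,\dots,x_n$.*

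### 2.3 Graph Minors

The complete graph $K_n$ is a *minor* of $G$ if there are $n$ disjoint connected vertex sets, called branch sets, any two of which are joined by an edge. The largest such $n$ is the *Hadwiger number* $h(G)$. A class of graphs *excludes a minor* if its Hadwiger numbers are bounded.

For a partition $P$ of $\mathcal X$ into connected sets, $G/P$ denotes the graph whose vertices are the parts, two parts being adjacent if an edge of $G$ joins them. Clearly $h(G/P)\le h(G)$. We need three known facts.

**Theorem 5** *There is an absolute constant $C$ with the following property. For every integer $h\ge4$ there are an integer $q\le Ch\sqrt{\ln h}$ and a number $1\le\beta\le C\ln h$ such that every graph $G$ with $h(G)\le h$ satisfies:*

*(i) $G$ has a vertex of degree less than $q$.*

*(ii) There is a random independent set containing each vertex with probability $1/(2h)$.*

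*(iii) Let $G$ be connected, let $d$ be the shortest-path metric for some positive edge lengths, and let $r>0$. There is a random partition into sets of $d$-diameter at most $r$ that separates any $x,y$ with probability at most $\beta d(x,y)/r$.*

Part (i) is due to Kostochka (1984) and Thomason (1984). Part (ii) is the bound $2h$ on the fractional chromatic number of Reed and Seymour (1998); equality of the probabilities is obtained by discarding vertices at random.

Part (iii) follows from Theorem 2 of Conroy and Filtser (2025), which sharpens Klein et al. (1993). That theorem keeps any given ball of radius $\gamma r$ in one part with probability at least $e^{-\beta\gamma}$, for $\gamma$ up to an absolute constant $\gamma_0$. Increasing $\beta$ to at least $1/\gamma_0$ gives the form above.

## 3. Obstructing Completions by Complete Minors

Prescribing the value $1$ identifies two points in feature space. This gives the following instance of a standard argument in completion theory; compare Laurent and Varvitsiotis (2014).

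**Lemma 6** *If $T$ completes $G$ and $n\le h(G)$, then every $T$-equivalence on $n$ points is positive-semidefinite.*

**Proof.** Let $E$ be a $T$-equivalence on $\{1,\dots,n\}$ and let $B_1,\dots,B_n$ be branch sets. Choose $\pi:\mathcal X\to\{1,\dots,n\}$ with $\pi=i$ on $B_i$. Then $E(\pi(x),\pi(y))$ is a $T$-equivalence, so on the edges it equals $\langle\phi(x),\phi(y)\rangle$ for some unit vectors $\phi(x)$. Edges inside $B_i$ have value $1$, hence $\phi$ is constant on $B_i$. As any two branch sets are adjacent, $E$ is the Gram matrix of these $n$ vectors. ■

**Theorem 7** *If $T$ completes $G$ and $h(G)\ge4$, then $\delta(T)\le1/\lfloor h(G)/4\rfloor$.*

**Proof.** Let $m=\lfloor h(G)/4\rfloor$ and $0\le a\le b<1$. Take two groups of $2m$ points. In each group, give $m$ points the sign $\sigma=1$ and the others the sign $\sigma=-1$. Put $E(x,x)=1$ and, for $x\ne y$,

$$E(x,y)=\begin{cases}b&\text{in the same group,}\\ a&\text{in different groups, if }\sigma(x)\ne\sigma(y),\\ T(a,b)&\text{in different groups, if }\sigma(x)=\sigma(y).\end{cases}$$

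To check transitivity, let $x,y,z$ be distinct. If $x,z$ are in the same group, then $E(x,z)=b$ is the largest off-diagonal value. Otherwise, one of $E(x,y),E(y,z)$ equals $b$ and the other is at most $a$, while $E(x,z)\ge T(a,b)$. So $E$ is a $T$-equivalence, and Lemma 6 yields

$$0\le\sum_{x,y}\sigma(x)\sigma(y)E(x,y)=4m(1-b)-4m^2\big(a-T(a,b)\big).$$

Hence $\delta(T)\le1/m$. ■

For $h(G)=4$ this bound is attained. Together with the known completion theorems, it gives an exact answer for small Hadwiger numbers. The proof is in Appendix A.1.

**Theorem 8** *If $h(G)\le2$, every t-norm completes $G$. If $h(G)=3$, then $T$ completes $G$ if and only if $T\ge T_{\cos}$. If $h(G)=4$, then $T$ completes $G$ if and only if $T\ge T_L$. If $h(G)\ge5$, none of $T_{\cos},T_L,T_P$ completes $G$.*

## 4. Constructing Completions by Random $T_M$-Equivalences

Our main result shows that the obstruction of Theorem 7 is, up to logarithmic factors, the only one.

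**Theorem 9** *There is an absolute constant $c>0$ such that the following holds for every integer $h\ge4$, every graph $G$ with $h(G)\le h$ and every t-norm $T$.*

*(i) If $\delta(T)\le c/\big(h(\ln h)^{1/4}\ln\ln h\big)$, then $T$ completes $G$.*

*(ii) If $\delta(T)\le c/\big(h(\ln h)^{1/2}\ln\ln h\big)$, then $T$ completes $G$ by partitions.*

We first approximate the given relation from below by a random $T_M$-equivalence. This is the idea of probabilistic approximation by ultrametrics due to Bartal (1996). The new step is to add the mean error back exactly, by distributing it over the levels of the hierarchy.

Each level contributes a small amount, supplied by the following lemma, which is proved in Appendix A.2. With $q$ from Theorem 5, put

$$\eta_1=\frac1{2\sqrt{2hq}},\qquad\eta_2=\frac1{8q}.$$

**Lemma 10** *Let $H$ be a graph with $h(H)\le h$. Every assignment of values in $[0,\eta_1]$ to its edges has a completion. Every assignment of values in $[0,\eta_2]$ has a completion that is a partition kernel.*

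We treat both cases together. From now on, either $\eta=\eta_1$ and *admissible kernel* means normalized kernel, or $\eta=\eta_2$ and it means partition kernel.

A *hierarchy* consists of numbers $1=u_0>\dots>u_N>u_{N+1}=0$ and partitions $P_0,\dots,P_N$ of $\mathcal X$ into connected sets, where each partition refines the preceding one and $P_N$ consists of singletons. For $x\ne y$, let $J(x,y)$ be the first $j$ such that $P_j$ separates $x$ and $y$. Put

$$U(x,y)=u_{J(x,y)},\qquad U(x,x)=0.$$

Then $U(x,z)\le\max\{U(x,y),U(y,z)\}$, so $1-U$ is a $T_M$-equivalence. The next lemma extends the decomposition of such a relation into its cuts (Moser, 2006b, Proposition 18).

**Lemma 11** *Let $h(G)\le h$ and let $U$ come from a hierarchy. Suppose that $g:A\to\mathbb R$ satisfies*

$$0\le g(xy)\le\eta\,U(x,y), \tag{3}$$

$$g(xy)-g(x'y')\le\eta\max\{U(x,x'),U(y,y')\} \tag{4}$$

*whenever $xy$ and $x'y'$ are edges. Then some admissible kernel equals $1-U+g$ on $A$.*

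**Proof.** Put $w_j=u_j-u_{j+1}$, so that $w_0+\dots+w_N=1$. For an edge $e$ and $j\ge J(e)$, the *$j$-bundle* of $e$ is the set of edges that join the same two parts of $P_j$ as $e$. The $j$-bundles correspond to the edges of $G/P_j$. Let $m_j(e)$ be the minimum of $g$ on the $j$-bundle of $e$. Define $c_j(e)=0$ for $-1\le j<J(e)$, and

$$c_j(e)=\min\{c_{j-1}(e)+\eta w_j,\ m_j(e)\}\qquad\text{for }J(e)\le j\le N. \tag{5}$$

Bundles shrink as $j$ grows, so $m_j(e)$ is non-negative and non-decreasing in $j$. Thus $c_{j-1}(e)\le m_j(e)$, and

$$0\le c_j(e)-c_{j-1}(e)\le\eta w_j. \tag{6}$$

Edges in the same $j$-bundle have the same value of $J$ and the same $i$-bundles for $J\le i\le j$. Hence both $c_j$ and $c_{j-1}$ are constant on each $j$-bundle.

We claim that

$$g(e)-c_j(e)\le\eta u_{j+1}\qquad\text{for }J(e)-1\le j\le N. \tag{7}$$

For $j=J(e)-1$ this is (3). Let $j\ge J(e)$. If the first term attains the minimum in (5), then induction gives $g(e)-c_j(e)\le\eta u_j-\eta w_j=\eta u_{j+1}$. If the second does, then (7) follows from (4), because $U\le u_{j+1}$ within each part of $P_j$. This proves (7). Since $u_{N+1}=0$ and $c_N(e)\le m_N(e)=g(e)$, we obtain $c_N=g$.

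By (6) and Lemma 10, there is an admissible kernel on the vertices of $G/P_j$ with edge values $(c_j-c_{j-1})/w_j$. Let $k_j$ be its pull-back to $\mathcal X$, and note that $k_j(e)=1$ for $j<J(e)$. The kernel $k=\sum_jw_jk_j$ is admissible, and

$$k(e)=\sum_{j<J(e)}w_j+\sum_{j\ge J(e)}\big(c_j(e)-c_{j-1}(e)\big)=1-U(e)+g(e).\qquad■$$

**Proof of Theorem 9.** With $\beta$ from Theorem 5, put

$$\varepsilon=\frac{\eta}{18\ln(16\beta)}.$$

In view of the bounds on $q$ and $\beta$, it suffices to find an admissible kernel that equals $1-D$ on $A$ whenever $D:\mathcal X^2\to[0,1]$ is symmetric, vanishes on the diagonal and satisfies (2).

We may assume that $G$ is connected and has an edge, since admissible kernels on the components can be joined by the value $0$. We may also assume that $D$ is positive off the diagonal. Indeed, replacing its off-diagonal values by $(1-\tau)D+\tau$ preserves (2), and compactness allows us to let $\tau\to0$.

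Define $p$ and $\theta$ by

$$2^p=1+\varepsilon,\qquad1+\theta=\frac{(16\beta)^p}{1-p}.$$

Then $p\le3\varepsilon/2\le1/2$, and so

$$\ln(1+\theta)\le p\big(\ln(16\beta)+2\big)\le3\varepsilon\ln(16\beta)=\eta/6.$$

We also have $1+\theta\ge16^p=(1+\varepsilon)^4$. Using $e^t\le1+2t$ on $[0,1]$, we conclude that

$$4\varepsilon\le\theta\le\eta/3. \tag{8}$$

**Step 1: A metric.** By (2), the function $\rho=D^{1/p}$ satisfies the hypothesis of Lemma 4. Give each edge $e$ the length $4\rho(e)$, and let $d$ be the shortest-path metric. Then $d\ge\rho$ on all pairs, and $d\le4\rho$ on edges. In particular,

$$\Delta:=\min(1,d^p)\ge D.$$

**Step 2: A random hierarchy.** Choose $N\ge0$ such that $2^{-N-1}$ is less than every positive value of $d$. For $0\le j\le N$, let $u_j=2^{-pj}$, and draw a partition $Q_j$ according to Theorem 5(iii) with $r=2^{-j-1}$. Delete from $G$ every edge whose ends are separated by one of $Q_0,\dots,Q_j$, and let $P_j$ consist of the remaining connected components. This is a hierarchy, and $P_j$ refines $Q_j$.

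Fix $x\ne y$ and write $J=J(x,y)$. If $J=0$, then $U(x,y)=1$. Otherwise $x$ and $y$ share a part of $P_{J-1}$, so $d(x,y)\le2^{-J}$. In both cases $U(x,y)\ge\Delta(x,y)$.

If $J\le j$, then some edge of a fixed shortest path from $x$ to $y$ is separated by one of $Q_0,\dots,Q_j$. Therefore

$$\Pr[J\le j]\le\sum_{i=0}^j2^{i+1}\beta d(x,y)\le2^jB,\qquad\text{where }B=4\beta d(x,y).$$

This gives $\Pr[2^{-J}\ge t]\le B/t$ for all $t>0$. The expectation $\bar U$ of $U$ thus satisfies

$$\bar U(x,y)\le\int_0^\infty\min(1,B/t)\,p\,t^{p-1}\,dt=\frac{(4\beta)^p}{1-p}\,d(x,y)^p.$$

Since $U\le1$, and $d^p\le4^pD$ on edges, we have shown that

$$U\ge\Delta\ge D\quad\text{and}\quad\bar U\le(1+\theta)\Delta\quad\text{on all pairs}, \tag{9}$$

and that the mean error $g(e):=\bar U(e)-D(e)$ satisfies

$$0\le g(e)\le\theta D(e)\qquad(e\in A). \tag{10}$$

Note that $g$ is not random.

**Step 3: The mean error varies slowly.** Let $e=xy$ and $e'=x'y'$ be edges, and put $s=\max\{\Delta(x,x'),\Delta(y,y')\}$. We show that

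$$g(e)-g(e')\le3\theta s. \tag{11}$$

Changing one end at a time and applying (2) twice gives

$$D(e)\le\max\{D(e'),s\}+2\varepsilon s,\qquad D(e')\le\max\{D(e),s\}+2\varepsilon s. \tag{12}$$

If $D(e)<s$ or $D(e')<s$, then $D(e)\le3s$, and (11) follows from (10).

Suppose now that both values are at least $s$. Then $D(e')-D(e)\le2\varepsilon s$ by (12), and $U(e')\ge s$ by (9). From $U(e)\le\max\{U(e'),U(x,x'),U(y,y')\}$ we obtain

$$U(e)-U(e')\le\big(U(x,x')-\Delta(x,x')\big)+\big(U(y,y')-\Delta(y,y')\big),$$

because both brackets are non-negative and both values of $\Delta$ are at most $U(e')$. Taking expectations and using (9) gives $\bar U(e)-\bar U(e')\le2\theta s$. Hence $g(e)-g(e')\le2\theta s+2\varepsilon s$, and (8) yields (11).

**Step 4: Averaging.** By (8)–(11), the function $g$ satisfies (3) and (4) for every outcome of the random hierarchy. For each of the finitely many outcomes, Lemma 11 provides an admissible kernel that equals $1-U+g$ on $A$. The expectation of these kernels is admissible, and on $A$ it equals $1-\bar U+g=1-D$. ■

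For the Yager family, Theorems 7 and 9 locate the critical parameter $\lambda$ of a graph with Hadwiger number $h\ge4$ between constant multiples of $h$ and of $h(\ln h)^{1/4}\ln\ln h$. For classes of graphs they give an exact characterization.

**Corollary 12** *For a class $\mathcal G$ of finite graphs, the following are equivalent.*

*(i) $\mathcal G$ excludes a minor.*

*(ii) Some Yager t-norm completes every graph in $\mathcal G$ by partitions.*

*(iii) Some t-norm other than $T_M$ completes every graph in $\mathcal G$.*

*(iv) There is $\alpha>0$ such that, for every $G\in\mathcal G$ and every pseudo-metric $d$ on its vertices, some map $\phi$ into a Euclidean space satisfies $\|\phi(x)-\phi(y)\|=d(x,y)^\alpha$ on all edges $xy$.*

**Proof.** Theorem 9 and Table 1 show that (i) implies (ii), which clearly implies (iii). A t-norm other than $T_M$ has positive defect, so (iii) implies (i) by Theorem 7.

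Suppose that $T_\lambda^Y$ completes $G$, and scale $d$ so that $d\le1$. Then $1-d^{1/\lambda}$ is a $T^Y_\lambda$-equivalence. The feature vectors of a completion satisfy $\|\phi(x)-\phi(y)\|^2=2d(x,y)^{1/\lambda}$ on edges. After rescaling $\phi$, this shows that (ii) implies (iv) with $\alpha=1/(2\lambda)$.

Finally, assume (iv), and let $K_{2m}$, $m\ge2$, be a minor of $G\in\mathcal G$. As in Deza and Maehara (1990), take two groups of $m$ points, with distance $2$ within a group and $1$ between groups. Pull this metric back to $G$ as in Lemma 6. The map $\phi$ is constant on branch sets, with values $a_1,\dots,a_m$ and $b_1,\dots,b_m$, and

$$0\le\Big\|\sum_ia_i-\sum_ib_i\Big\|^2=m^2-m(m-1)4^\alpha.$$

This bounds $m$ in terms of $\alpha$, which proves (i). ■

The proof also shows that the best exponent in (iv) for a graph with Hadwiger number $h$ is $h^{-1+o(1)}$, however large the graph is.

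Limiting the number of prescribed values per object does not help. Every complete graph is a minor of a graph of maximum degree three, so only $T_M$ completes all such graphs. On the other hand, a graph with $m$ edges has $h(G)\le1+\sqrt{2m}$. A defect of $m^{-1/2-o(1)}$ therefore suffices for any $m$ prescribed values.

## 5. Conclusion

How much transitivity is needed to turn partial knowledge into a kernel depends on the largest complete minor of the pattern of known pairs. For Hadwiger numbers three and four, the weakest suitable t-norms are $T_{\cos}$ and $T_L$. Beyond that, the defect must decrease roughly like the reciprocal of the Hadwiger number, and only the minimum remains when no minor is excluded.

We have not closed the gap of $(\ln h)^{1/4}\ln\ln h$ between Theorems 7 and 9(i). The first factor comes from Lemma 10 and the second from the random hierarchy. For powers of metrics on complete graphs, the bound of Deza and Maehara has no such loss. It remains open whether $\delta(T)\le c/h(G)$ suffices for all graphs.

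## Appendix A.

This appendix contains the proofs for small Hadwiger numbers and for small prescribed values.

### A.1 Proof of Theorem 8

Let $\mathrm{MET}(G)$ be the set of all $w\in[0,1]^A$ such that

$$\sum_{e\in F}w(e)-\sum_{e\in Z\setminus F}w(e)\le|F|-1$$

for every cycle $Z\subseteq A$ and every $F\subseteq Z$ of odd size. Part (i) below is due to Laurent (1997), and part (ii) to Barahona and Mahjoub (1986).

**Theorem 13** *Let $w\in\mathrm{MET}(G)$.*

*(i) If $h(G)\le3$, then some normalized kernel equals $\cos(\pi w)$ on $A$.*

*(ii) If $h(G)\le4$, then some convex combination of kernels $\sigma(x)\sigma(y)$, with $\sigma:\mathcal X\to\{-1,1\}$, equals $1-2w$ on $A$.*

Every pseudo-metric with values in $[0,1/2]$ restricts to an element of $\mathrm{MET}(G)$. For $|F|=1$ this is the triangle inequality, and for $|F|\ge3$ it follows from $|F|/2\le|F|-1$. Now let $E$ be a $T$-equivalence.

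**Case $h(G)\le2$:** There are no cycles, so Theorem 13(i) applies to $w=\arccos(E)/\pi$.

**Case $h(G)=3$:** If $T\ge T_{\cos}$, then $\arccos(E)/\pi$ is a pseudo-metric with values in $[0,1/2]$, and Theorem 13(i) applies again. Conversely, let $T$ complete $G$. The relation on three points with off-diagonal values $a$, $b$ and $T(a,b)$ is a $T$-equivalence, hence a kernel by Lemma 6. It is therefore $T_{\cos}$-transitive (Moser, 2006b, Theorem 8), which gives $T(a,b)\ge T_{\cos}(a,b)$.

**Case $h(G)=4$:** If $T\ge T_L$, apply Theorem 13(ii) to the pseudo-metric $(1-E)/2$. Conversely, Theorem 7 gives $\delta(T)\le1$, that is, $T\ge T_L$.

**Case $h(G)\ge5$:** Take groups of two and three points, with value $a=4/5$ between groups and $a^2$ between distinct points of a group. This relation is $T_P$-transitive, and hence also $T_L$- and $T_{\cos}$-transitive. On vectors that are constant on each group, its quadratic form has the matrix

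$$\begin{pmatrix}2+2a^2&6a\\6a&3+6a^2\end{pmatrix},$$

whose determinant $6(1-a^2)(1-2a^2)$ is negative. Lemma 6 finishes the proof. ■

### A.2 Proof of Lemma 10

Using Theorem 5(i), repeatedly remove a vertex of degree less than $q$, and direct its remaining edges away from it. Every vertex then has fewer than $q$ out-neighbors. Greedy coloring in the reverse order gives a proper coloring with $q$ colors. Let $s_{vw}$ be the value prescribed on the edge $v\to w$.

**Normalized kernels.** Put $\chi=2h$. Let $I$ and $I'$ be two random sets as in Theorem 5(ii), and let $\xi_v$ be uniform random signs, all drawn independently. Define

$$Y_v=\sqrt{\chi/2}\;\mathbf 1_I(v)\,\xi_v+\sqrt{2\chi^3}\;\mathbf 1_{I'}(v)\sum_{w:\,v\to w}s_{vw}\,\mathbf 1_I(w)\,\xi_w.$$

Consider an edge $v\to w$. The product of the second summands of $Y_v$ and $Y_w$ vanishes, since $I'$ cannot contain both vertices. Among the other products, only the one containing $\xi_w^2$ can have non-zero expectation. Therefore

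$$\mathbb E[Y_vY_w]=\sqrt{\chi/2}\,\sqrt{2\chi^3}\,\chi^{-2}s_{vw}=s_{vw}.$$

Moreover,

$$\mathbb E[Y_v^2]=\frac12+2\chi\sum_{w:\,v\to w}s_{vw}^2\le\frac12+2\chi q\eta_1^2=1.$$

The matrix $(\mathbb E[Y_vY_w])$ is positive-semidefinite, and it remains so when its diagonal entries are raised to $1$.

**Partition kernels.** Independently, let each vertex be a *leaf* or a *center*, with probability $1/2$ each. Give each center a label chosen uniformly from the $q$ colors. Call a leaf $v$ *eligible for $w$* if $w$ is the unique out-neighbor of $v$ that is a center labeled with the color of $v$. For an edge $v\to w$, where $v$ has $n_v$ out-neighbors, this event has probability

$$\pi_{vw}=\frac12\cdot\frac1{2q}\Big(1-\frac1{2q}\Big)^{n_v-1}\ge\frac1{8q}\ge s_{vw}.$$

If it occurs, let $v$ join $w$ with probability $s_{vw}/\pi_{vw}$. Each center forms a part together with the leaves that join it, and all other vertices are singletons.

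Leaves in one part have the same color, so they are not adjacent. Consequently, the ends of an edge $v\to w$ share a part exactly when $v$ joins $w$, which happens with probability $s_{vw}$. ■
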